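# Deep orthogonal linear networks mix like independent layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian gradient descent on a product of $L$ orthogonal $p\times p$ matrices moves the product exactly as it would move a single layer. We show that this equivalence does not extend to the weights. With isotropic noise in the backpropagated gradient, the product still equilibrates in a time independent of $L$. The weights need time $\Theta(L^2\log L)$ in relative entropy, for every smooth loss and every $p\ge3$. For a constant loss and $p\ge6$, we find the exact spectral gap and prove a total variation cutoff at time $L^2\log L/(p-1)$. At that time the layers are asymptotically indistinguishable from independent Brownian motions, although a single noise drives them all.

## 1 Introduction

How much of a deep orthogonal linear network is shallow? Ablin [1] proved that its end-to-end map follows one-layer Riemannian gradient descent. Since one backpropagated matrix updates all the layers, one might hope that the weights also reduce to a few matrices. This is true for $p=2$, where all layers turn by the same angle.

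We show that under gradient noise it fails for every $p\ge3$. The weights spread over all factorizations of the product, and we give matching lower and upper bounds on the time this takes (Theorem 1). For a constant loss and $p\ge6$, sharing the noise does not even slow them down: the spectral gap, the cutoff time and the cutoff profile are those of independent layers (Theorem 2).

Noise-induced drift of hidden layers has been studied at depth two [11], and Langevin equations for deep linear networks are discussed in [9]. Rotations driven by one control at different speeds are known to be jointly controllable [8], but this gives no rate. Dimension-free inequalities for degenerate diffusions on products of groups come from tensorization [3], which requires each factor to have its own noise. Here the dimension of the noise is fixed as $L$ grows, and we know of no earlier bound on the mixing time in terms of $L$.

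Our proof reduces to a spin Hamiltonian known to belong to the Gaudin family [4, 7]. The eigenvectors of that family correspond to rational functions [6, 10], whose real loci were described in [5, 12]. We identify the eigenvalues with half-plane capacities of these loci, and bound the capacities from below.

## 2 Background on noisy orthogonal networks

Fix $p\ge3$, $L\ge2$ and a smooth loss $\ell$. Positive constants $c,C$ may depend on $p$ and $\ell$, but never on $L$. Training preserves determinants, so we take $W_1,\dots,W_L\in SO(p)$. Put $Q_0=I$, $Q_j=W_j\cdots W_1$ and $\Pi=Q_L$.

The gradient step of [1] for the objective $\ell(\Pi)/L$ can be written
$$W_j\leftarrow Q_je^{A/L}Q_{j-1}^\top,\qquad A=-\eta\operatorname{Skew}(\Pi^\top\nabla\ell(\Pi)),$$
where $\operatorname{Skew}M=(M-M^\top)/2$. It telescopes to $Q_j\leftarrow Q_je^{jA/L}$. The case $j=L$ is the result of [1].

**Continuous setting.** Add $\sqrt{2/\eta}$ times a standard Gaussian matrix to $\nabla\ell$ at each step. We study the corresponding Stratonovich equation
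$$dQ_j=\frac jL\,Q_j\circ\big(dB_t-\operatorname{Skew}(\Pi^\top\nabla\ell(\Pi))\,dt\big).\tag{1}$$
Here $B$ is a Brownian motion in $\mathfrak{so}(p)$, with orthonormal basis $A_\alpha=e_ae_b^\top-e_be_a^\top$, $a<b$. Other noise levels amount to rescaling $\ell$ and $t$. The equation for $\Pi$ does not contain $L$.

Let $X_\alpha$ be the derivative along $Q_j\mapsto Q_je^{\varepsilon jA_\alpha}$, applied to all $j$ at once. In the time $\tau=t/L^2$, the generator is $\frac12\sum_\alpha(X_\alpha^2-(X_\alpha\ell)X_\alpha)$. It is reversible for
$$\nu\propto e^{-\ell(\Pi)}\,dW_1\cdots dW_L,$$
with Dirichlet form $\frac12\sum_\alpha\int(X_\alpha F)^2d\nu$. For constant $\ell$, the generator is $-\mathcal H/2$, where $\mathcal H=-\sum_\alpha X_\alpha^2$. Each $W_j$ alone is then a Brownian motion in the time $\tau$.

**Fourier blocks.** Let $\pi_0,\dots,\pi_L$ be irreducible unitary representations of $SO(p)$, with dimensions $d(\pi_j)$ and Casimir eigenvalues $\kappa(\pi_j)$. By the Peter–Weyl theorem on $SO(p)^{L+1}/SO(p)$, the space $L^2(SO(p)^L)$ is the orthogonal sum of the *blocks* spanned by
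$$Q\mapsto\langle u,\ \pi_0(Q_0)\otimes\cdots\otimes\pi_L(Q_L)\,v\rangle,$$
with $u$ arbitrary and $v$ invariant under the diagonal action. The operator $\mathcal H$ acts on $v$ by
$$H=-\sum_\alpha K(A_\alpha)^2,\qquad K(A)=\sum_jx_j\,\pi_j(A),\qquad x_j=j.$$
Each eigenvalue of $H$ is repeated $\prod_jd(\pi_j)$ times in the block.

In Sections 3 and 4 we allow any real $x_j$ with $x_{j+1}-x_j\ge1$. The *support* of a block is the set of $x_j$ with $\pi_j$ nontrivial. We let $m_R$ be the number of pieces obtained by cutting the support at every gap of length at least $R$, with $m_R=0$ for the empty support.

## 3 Eigenvalues and rational functions

We first replace $SO(p)$ by $SU(2)$. All constants in this section are absolute. Site $x_j$ carries a spin $s_j$, with Hermitian generators $S_j^1,S_j^2,S_j^3$, and $H=\sum_a(\sum_jx_jS_j^a)^2$ acts on invariant vectors. We discard the sites of spin zero and assume that $k\ge1$ sites remain.

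**A differential equation.** Put
$$F^a(z)=\sum_j\frac{S^a_j}{z-x_j},\qquad T(z)=\sum_aF^a(z)^2.$$
The operators $T(z)$ commute with each other and with the total spin $S^a=\sum_jS_j^a$ [7]. They are Hermitian for real $z$. The invariant vectors therefore have an orthonormal basis of vectors $v$ with $T(z)v=V(z)v$, where $V$ is a real rational function. Expanding at $x_j$ and at infinity gives
$$V(z)\sim\frac{s_j(s_j+1)}{(z-x_j)^2},\qquad V(z)=\frac\lambda{z^4}+O(z^{-5}),\qquad Hv=\lambda v.\tag{2}$$

It is known that ratios of solutions of $y''=Vy$ are rational [10]. We check this with a version of the Hecke operator of [6]. For real $z,z_0>x_L$, let
$$U(z)=\prod_j\Big(\frac{z-x_j}{z_0-x_j}\Big)^{S_j^3},\qquad y(z)=(z-z_0)\langle v,U(z)v\rangle.$$
With $F^\pm=F^1\pm iF^2$ and $S^\pm=S^1\pm iS^2$, the commutation relations give
$$U'=UF^3,\qquad U''=U(T-F^+F^-),\qquad (z-z_0)UF^+=US^+-S^+U.$$
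Since $S^\pm v=0$ and $[S^+,F^-]=2F^3$, we get $(z-z_0)\langle v,UF^+F^-v\rangle=2\langle v,U'v\rangle$. Hence $y''=Vy$.

As $U$ is positive definite, two values of $z_0$ give independent solutions. Each is a real polynomial times $\prod_j(z-x_j)^{-s_j}$. Their ratio $f$ is thus a real rational function with Schwarzian derivative $-2V$.

The poles of a Schwarzian are the critical points. By (2), those of $f$ are exactly the $k$ sites, and $\infty$ is not critical. After composing with a real Möbius map, $f(z)=z+h/z+O(z^{-2})$. The Schwarzian is then $-6h/z^4+O(z^{-5})$, so
$$\boxed{\lambda=3h.}$$

**The real locus.** Call *faces* the components of the complement of $f^{-1}(\mathbb R\cup\{\infty\})$. They contain no critical point, so $f$ maps each conformally onto a half-plane. The inverse is algebraic and extends continuously to the boundary. The extension is injective because $f$ undoes it, so faces are Jordan domains.

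In the upper half-plane $\mathbb H$, the real locus consists of finitely many disjoint arcs, called *chords*. No chord closes up, since it would then be the whole boundary of the face outside it. Each chord therefore joins two distinct sites. Every site, being critical, is an end of a chord.

Let $\Omega$ be the unbounded face in $\mathbb H$, and let $\varphi=f^{-1}:\mathbb H\to\Omega$. The chords on $\partial\Omega$ have ends $a_i<b_i$, and the intervals $[a_i,b_i]$ cover all sites. These chords are the images under $\varphi$ of intervals $I_i=[\alpha_i,\beta_i]$, of lengths $r_i$. By reflection, $\varphi$ is univalent outside $E=\bigcup_iI_i$. Cauchy's formula gives
$$\varphi(w)=w+\int_E\frac{\rho(u)\,du}{u-w},\qquad\rho=\frac1\pi\operatorname{Im}\varphi\ge0,\qquad\int_E\rho=h.\tag{3}$$
Thus $h$ is the half-plane capacity of $\mathbb H\setminus\Omega$.

**One chord.** We now use the fact that a chord is a hyperbolic geodesic in the union of its two faces, as in [12]. Join $\Omega$, the chord $\varphi(I_i)$ and the face beneath it. The function $f$ maps this union conformally onto $(\mathbb C\setminus\mathbb R)\cup(\alpha_i,\beta_i)$. The map
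$$\mathcal J(\zeta)=\frac{\alpha_i+\beta_i}2+\zeta+\frac{r_i^2}{16\zeta}$$
sends $\mathbb H$ onto the same domain. So $g=f^{-1}\circ\mathcal J$ maps $\mathbb H$ into itself, with $g(\zeta)/\zeta\to1$ at $i\infty$. Julia's lemma gives $\operatorname{Im}g(\zeta)\ge\operatorname{Im}\zeta$. On $|\zeta|=r_i/4$ this reads
$$\rho(u)\ge\frac1{2\pi}\sqrt{(u-\alpha_i)(\beta_i-u)},\qquad\text{hence}\qquad\int_{I_i}\rho\ge\frac{r_i^2}{16}.\tag{4}$$

Since $\varphi(w)-w$ vanishes at $\pm\infty$,
$$\Lambda:=\sum_ir_i=\sum_i(b_i-a_i)+\int_{\mathbb R\setminus E}(\varphi'-1).\tag{5}$$
The integrand is nonnegative by (3), and $b_i-a_i\ge1$. There are therefore at most $\Lambda$ intervals, and Cauchy–Schwarz gives $\Lambda^2\le\Lambda\sum_ir_i^2$. Consequently
$$\Lambda\le16h,\qquad k\le2\sum_i(b_i-a_i)\le32h.\tag{6}$$

**Groups of chords.** Fix $R\in[2,\infty]$. Split the $I_i$ into groups by cutting at each gap of length at least $R/2$. Consider one group $I_1,\dots,I_n$, and set
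$$N^2=\sum_{i\le n}r_i^2,\qquad\delta=\int_{\text{other groups}}\frac{\rho(u)\,du}{\operatorname{dist}(u,I_1\cup\dots\cup I_n)^2}.$$
Let $\sigma_i(w)$ be the integral of $(u-w)^{-2}$ against the semicircle density in (4).

The group's own part of the integral in (3) vanishes at $\pm\infty$. Its increments across $I_1,\dots,I_n$ thus sum to minus the integral of its derivative over the rest of the line. It follows that
$$n\le\sum_{i\le n}(b_i-a_i)\le Y+\delta\sum_{i\le n}r_i,\qquad Y=\sum_{i\le n}r_i-\int_{\mathbb R\setminus(I_1\cup\dots\cup I_n)}\sum_{i\le n}\sigma_i.$$

The function $\sigma_i$ decreases away from $I_i$. Its integral over a half-line at distance $x$ from $I_i$ is $\frac12\big(x+r_i/2-\sqrt{x(x+r_i)}\big)$. We deduce that $Y\le nN/2$:

- If $n=1$, then $Y=r_1/2$.
- If $n=2$, then $Y$ is largest when the intervals touch, so $Y\le\frac12\sqrt{r_1+r_2}\,(\sqrt{r_1}+\sqrt{r_2})\le N$.
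- If $n\ge3$, then $Y\le\sum_ir_i-(r_1+r_n)/4\le\sqrt{n-7/8}\;N\le nN/2$.

Hence $N\ge2/(1+2\delta)$. By (4), the group has $\rho$-mass at least $1/4-\delta$.

For $R=\infty$ this gives $h\ge1/4$. Equality forces equality in (4), so that $g$ is a translation. Then $f$ has degree two, and $k=2$.

For finite $R$, the numbers $\delta$ sum to at most $2h\sum_{i\ge1}(iR/2)^{-2}\le16h/R^2$. There are thus at most $4h+64h/R^2$ groups.

Now take a gap of length at least $R$ between consecutive sites. It lies in some $[a_i,b_i]$, or it is the image of a component of $\mathbb R\setminus E$. Unless it is the image of a component separating two groups, it contributes at least $R/2$ to (5). Therefore
$$m_R\le4h+\frac{64h}{R^2}+\frac{2\Lambda}R\le4h\Big(1+\frac{16}R\Big).$$
By (6), the last bound also holds for $1\le R<2$.

**Large spins.** We start from the area identity
$$\operatorname{area}\big(\mathbb C\setminus\varphi(\mathbb C\setminus E)\big)+\int_{\mathbb C\setminus E}|\varphi'-1|^2=2\pi h.\tag{7}$$
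To prove it, expand the square over $|w|<r$ and let $r\to\infty$. The image of the circle encloses area $\pi r^2+o(1)$. Integration along horizontal lines gives $\int\operatorname{Re}(\varphi'-1)\to-\pi h$.

Tile the plane by unit squares. Call a square *bad* if its $2$-neighbourhood meets $E$ or carries more than $\pi/4$ of the integral in (7). By (6) and (7), at most $Ch$ squares are bad.

Within distance $1$ of any other square, the mean value inequality gives $|\varphi'-1|\le1/2$. On the square itself, Cauchy's estimates give $|\varphi''|\le1/2$ and $|\varphi'''|\le1$. The Schwarzian of $\varphi$ equals $2V(\varphi)\varphi'^2$, so $|V(\varphi)|\le7$ there. The set $D=\{|V|>7\}$ therefore satisfies
$$\operatorname{area}D\le2\pi h+\int_{\text{bad squares}}|\varphi'|^2\le Ch.$$

Let $\psi=\log^+(|V|/7)$. Define $\xi=-2\nabla\log|\sin\pi(z-x_j)|$ on each strip $|\operatorname{Re}z-x_j|<1/2$, and $\xi=0$ elsewhere. This field is tangent to the sides of the strips, and divergence-free away from the sites.

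Remove from $D$ the discs of radius $\varepsilon$ about the sites, obtaining $D_\varepsilon$. By Green's formula, both $\int_{D_\varepsilon}|\nabla\psi|^2$ and $\int_{D_\varepsilon}\nabla\psi\cdot\xi$ equal
$$4\pi\sum_j\log\frac{s_j(s_j+1)}{7\varepsilon^2}+o(1).$$
Since $\int_{D_\varepsilon}|\nabla\psi-\xi|^2\ge0$, this quantity is at most $\int_{D_\varepsilon}|\xi|^2+o(1)$. The inequality $|\cot|^2\le1+|\sin|^{-2}$ gives
$$\int_{D_\varepsilon}|\xi|^2\le4\pi^2\operatorname{area}D+k\big(8\pi\log(1/\varepsilon)+C\big).$$
The terms in $\log\varepsilon$ cancel, and $k\le32h$. So $\sum_j\log(1+s_j(s_j+1))\le Ch$.

We have shown that every eigenvalue satisfies, for all $R\ge1$,
$$\boxed{\lambda\ge\frac34,\qquad\lambda\ge\frac34\,\frac{m_R}{1+16/R},\qquad\lambda\ge c\sum_j\log\big(1+s_j(s_j+1)\big).}\tag{8}$$
Equality in the first bound requires $k=2$.

## 4 The spectrum of the deep network

Let $v$ be a unit $SO(p)$-invariant eigenvector of $H$, with eigenvalue $\lambda$. Decompose each $\pi_j$ under a subgroup $SU(2)$ or $SO(3)$. The components of $v$ are invariant under this subgroup, and their squared norms define random spins $(s_j)$. The bounds (8) then hold in expectation, components with empty support contributing zero. By Schur's lemma, $\mathbb P(s_j=s)$ is the fraction of the dimension of $\pi_j$ that has spin $s$.

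**Every width.** Each triple $\mathsf t$ of coordinates gives a subgroup $SO(3)$, with Hamiltonian $H_{\mathsf t}$ and Casimir operator $C_{\mathsf t}$. We have $\sum_{\mathsf t}H_{\mathsf t}=(p-2)H$ and $\sum_{\mathsf t}\pi_j(C_{\mathsf t})=(p-2)\kappa(\pi_j)$. By (8),
$$\langle v,H_{\mathsf t}v\rangle\ge c\sum_j\frac{\log\det(1+\pi_j(C_{\mathsf t}))}{d(\pi_j)}.$$
Sum over $\mathsf t$, using $\det(1+A+B)\le\det(1+A)\det(1+B)$ for positive semidefinite $A,B$. For all $p\ge3$ we obtain
$$\boxed{\lambda\ge c\sum_j\log\big(1+\kappa(\pi_j)\big).}\tag{9}$$

**Width at least six.** Let $SU(2)$ act on $\mathbb C^2=\mathbb R^4\subset\mathbb R^p$. We claim that in any nontrivial irreducible representation of $SO(p)$, $p\ge6$, nonzero spins fill a fraction at least $4/p$. We use the classical multiplicity-free interlacing rule for restriction from $SO(p)$ to $SO(p-1)$.

The representation of $SO(5)$ with highest weight $(a,b)$ has dimension
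$$(2a+3)(2b+1)(a+b+2)(a-b+1)/6.$$
Its $SU(2)$-fixed part is one of the two $SO(4)$-constituents $(b,\pm b)$, of dimension $2b+1$. The fixed fraction is thus $1/5$ for $(1,0)$, and at most $3/10$ for every nonzero weight.

If a nontrivial irreducible representation of $SO(6)$ contains $(0,0)$, it also contains $(1,0)$. These two together have fixed fraction $2/6$, which proves the claim for $p=6$. For $p>6$, the dimension is at least $p$ and the trivial representation of $SO(p-1)$ occurs at most once. Induction gives the fraction $\frac4{p-1}(1-\frac1p)=\frac4p$.

The form $A\mapsto\|K(A)v\|^2$ is invariant on the simple algebra $\mathfrak{so}(p)$, so it is a multiple of $|A|^2$. The three standard generators of our $SU(2)$ have $|A|^2=1/2$. Hence
$$\lambda=\frac{p(p-1)}3\,\langle v,H_{SU(2)}v\rangle.$$
Choose one site in each of the $m_R$ pieces of the support. Each has nonzero spin with probability at least $4/p$. Those with nonzero spin lie in distinct pieces of the $SU(2)$-support. For a nonempty support, (8) now gives
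$$\boxed{\lambda\ge p-1,\qquad\lambda\ge(p-1)\,\frac{m_R}{1+16/R}\quad(R\ge1).}\tag{10}$$

**The slowest modes.** Suppose $p\ge6$ and $\lambda=p-1$. For each $j$ in the support, equality holds throughout
$$\frac3p=\langle v,H_{SU(2)}v\rangle\ge\frac34\,\mathbb P(\text{some spin is nonzero})\ge\frac34\,\mathbb P(s_j\ne0)\ge\frac3p.$$
So almost surely the spins on the support are all zero or all nonzero. By the equality case of (8), the support has two sites $x_i,x_j$, and then $\lambda=(x_i-x_j)^2\kappa(\pi_j)$.

A nonzero highest weight $\mu$ has $\kappa=\sum_a\mu_a(\mu_a+p-2a)\ge p-1$, with equality only for the vector representation. The block thus consists of two adjacent vector representations. Its functions are spanned by the entries of one matrix $Q_jQ_{j-1}^\top=W_j$. **The eigenspace of $\mathcal H$ for $p-1$ is spanned by the $Lp^2$ entries of the weights.**

## 5 Mixing of the weights

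Write $\mu_\tau^w$ for the law of the weights started at $w$, and $\operatorname{osc}\ell=\max_{SO(p)}\ell-\min_{SO(p)}\ell$.

**Lower bound.** For $J\subset\{1,\dots,L\}$, let $W_J=\bigotimes_{j\in J}W_j$. The matrix $X_\alpha W_j=Q_jA_\alpha Q_{j-1}^\top$ has squared Frobenius norm $2$ and is orthogonal to $W_j$. Hence
$$\sum_\alpha\|X_\alpha W_J\|^2=|J|(p-1)\|W_J\|^2.$$
Apply Jensen's inequality to the spectral measure of the entries of $W_J$. For the process started from $\nu$, it gives
$$\mathbb E\prod_{j\in J}\langle W_j(\tau),W_j(0)\rangle\ge\theta^{|J|},\qquad\theta=p\,e^{-(p-1)\tau/2}.\tag{11}$$

For some $w$, the function $F(W)=p^{-1}\sum_j\langle W_j,w_j\rangle$ therefore has mean at least $L\theta/p$ under $\mu^w_\tau$. Under Haar measure its terms are independent, centred and bounded by $1$. Hoeffding's lemma gives $\log\int e^{aF}d\nu\le La^2/2+\operatorname{osc}\ell$. The variational formula for relative entropy, with $a=\theta/p$, yields
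$$\mathrm{KL}(\mu_\tau^w|\nu)\ge\frac L2e^{-(p-1)\tau}-\operatorname{osc}\ell.$$

**A log-Sobolev inequality independent of depth.** Let $\Delta\ge0$ be the Laplacian of $SO(p)$, and $P_u$ the spectral projection on $\{\log(1+\Delta)\le u\}$. By homogeneity and Weyl's law, $\|P_uF\|_\infty\le e^{Cu}$ for $u\ge0$ and $\|F\|_2=1$. Following Rumin [13],
$$\langle F,\log(1+\Delta)F\rangle=\int_0^\infty\|F-P_uF\|_2^2\,du\ge\int\!\!\int_0^\infty(|F|-e^{Cu})_+^2\,du\ge c\int F^2\log^+\frac{|F|}2.$$

We now use standard facts from [2, Chapter 5]. Rothaus' lemma states that $\operatorname{Ent}F^2\le\operatorname{Ent}(F-\mathbb EF)^2+2\operatorname{Var}F$. Together with the spectral gap of $\Delta$, it gives $\operatorname{Ent}F^2\le C\langle F,\log(1+\Delta)F\rangle$ on $SO(p)$. By tensorization of entropy over $Q_1,\dots,Q_L$, and then by (9),
$$\operatorname{Ent}F^2\le C\sum_j\langle F,\log(1+\Delta_j)F\rangle\le C\langle F,\mathcal HF\rangle.$$
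Passing from Haar measure to $\nu$ multiplies the constant by at most $e^{\operatorname{osc}\ell}$ (Holley–Stroock). Relative entropy therefore decays by a factor $e^{-c\tau}$ in time $\tau$.

**Upper bound.** It remains to bound the entropy at one fixed time. Let $q_\tau$ be the Haar density of the process with constant loss. By left invariance in $Q$, we have $\|q_\tau\|_2^2=\operatorname{tr}e^{-\tau\mathcal H}$. With $c$ as in (9), choose $\tau_0$ so that
$$\sum_{\pi\ \text{nontrivial}}d(\pi)^2(1+\kappa(\pi))^{-c\tau_0}\le\frac14.\tag{12}$$
A block has dimension at most $\prod_jd(\pi_j)^2$, so $\|q_{\tau_0}\|_2^2\le(5/4)^{L+1}$.

The drift in (1) is bounded. For the same initial point, Girsanov's theorem gives $\mathrm{KL}(\mu^w_{\tau_0}|q_{\tau_0})\le CL^2$. The variational formula, applied to $\log q_{\tau_0}$, then gives
$$\mathrm{KL}(\mu_{\tau_0}^w|\nu)\le2\,\mathrm{KL}(\mu_{\tau_0}^w|q_{\tau_0})+\log\|q_{\tau_0}\|_2^2+\operatorname{osc}\ell\le CL^2.$$
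We have proved the following.

> **Theorem 1.** Let $p\ge3$ and let $\ell$ be smooth. There are $c,C>0$ such that, for all $L\ge2$, the solution of (1) satisfies
> $$\frac L2e^{-(p-1)t/L^2}-\operatorname{osc}\ell\ \le\ \sup_w\mathrm{KL}\big(\mu^w_{t/L^2}\,\big|\,\nu\big)\ \le\ CL^2e^{-ct/L^2}.$$
> The lower bound holds for all $t\ge0$ and the upper bound for $t\ge CL^2$. In particular, the weights mix in relative entropy in time $\Theta(L^2\log L)$.

**Counting eigenvalues.** From now on $\ell$ is constant and $p\ge6$. Take a nonempty support $\mathcal S$ with gaps $g_i$, and let $M\ge1$. Integrating (10) gives
$$\log M+\sum_i\min(2\log g_i,\log M)=2\int_1^{\sqrt M}m_R\,\frac{dR}R\le\frac{\lambda(\log M+32)}{p-1}.$$
Set $\tau=\tau_0+(\log M+32)/(p-1)$. By this bound, (9) and (12), the blocks with support $\mathcal S$ contribute to $\operatorname{tr}e^{-\tau\mathcal H}$ at most
$$4^{-|\mathcal S|}M^{-1}\prod_i\big(g_i^{-2}+M^{-1}\big).\tag{13}$$

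Expand the product, and cut $\mathcal S$ wherever the term $M^{-1}$ is chosen. A resulting piece with $k$ sites has weight $4^{-k}M^{-1}\prod g_i^{-2}$. All possible pieces together weigh at most
$$\frac{L+1}M\sum_{k\ge1}4^{-k}2^{k-1}\le\frac LM.$$
Summing over sets of pieces gives $\operatorname{tr}e^{-\tau\mathcal H}\le e^{L/M}$.

**The limit of the trace.** Fix $\gamma\in\mathbb R$, put $\tau=(\log L+\gamma)/(p-1)$, and let $L\to\infty$. Then $M$ is proportional to $L$, and the trace is bounded. We claim that
$$\limsup_{L\to\infty}\operatorname{tr}e^{-\tau\mathcal H}\le\exp(p^2e^{-\gamma}).\tag{14}$$

Eigenvalues above a threshold $\lambda_0$ contribute at most $e^{-\lambda_0}\operatorname{tr}e^{-(\tau-1)\mathcal H}=O(e^{-\lambda_0})$. By (9), the other eigenvalues come from blocks with boundedly many sites and with representations in a finite set. Among these, supports with a gap in $[R,\sqrt L]$ contribute $O_{\lambda_0}(R^{-1}+L^{-1/2})$, by (13).

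Fix $\lambda_0$ and $R$. Each remaining block consists of *clusters* more than $\sqrt L$ apart. Up to translation, these clusters come from a finite list.

In such a block, write $K=K_0+K_1$, where $K_0$ uses the first position of each cluster for all its sites. Then $K_1$ is bounded independently of $L$. Let $v$ be a unit vector in the span of the eigenvectors with $\lambda\le\lambda_0$. Write $v=v_0+v_1$, where $v_0$ is the projection on the vectors invariant in each cluster separately.

We have $K_0(A)v_0=0$, so $\sum_\alpha\|K_0(A_\alpha)v_1\|^2=O(1)$. Decompose each cluster into irreducibles and treat it as one site. After rescaling positions by $\sqrt L$, the first bound in (10) gives $\|v_1\|=O(L^{-1/2})$.

The skew-Hermitian operators $K_0(A)$ and $K_1(A)$ commute. So $K_1(A)v_0$ lies in the kernel of $K_0(A)$ and is orthogonal to $K_0(A)v_1$. With $H_{\mathcal C}$ the Hamiltonian of cluster $\mathcal C$ alone, we obtain
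$$\langle v,Hv\rangle\ge\sum_\alpha\|K_1(A_\alpha)v_0\|^2-O(L^{-1/2})=\sum_{\mathcal C}\langle v_0,H_{\mathcal C}v_0\rangle-O(L^{-1/2}).$$
The cross terms between clusters vanish: rotating one cluster fixes $v_0$ and conjugates $A_\alpha$, whose average over conjugations is zero.

By the min–max principle, the eigenvalues of $H$ up to $\lambda_0$ are at least the corresponding eigenvalues of $\sum_{\mathcal C}H_{\mathcal C}$, minus $O(L^{-1/2})$. Let $Z_{\mathcal C}$ be the contribution to the trace of the block formed by $\mathcal C$ alone. Since $\tau L^{-1/2}\to0$, the remaining eigenvalues contribute in total at most
$$(1+o(1))\exp\Big(\sum_{\mathcal C}Z_{\mathcal C}\Big),$$
where $\mathcal C$ runs over the translates of the finite list.

By Section 4, every cluster other than an adjacent pair of vector representations has all its eigenvalues above $p-1$. It therefore has $Z_{\mathcal C}=o(1/L)$. The $L$ adjacent pairs give $Lp^2e^{-(p-1)\tau}=p^2e^{-\gamma}$. Letting $R\to\infty$ and then $\lambda_0\to\infty$ proves (14).

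**Cutoff.** Left translations of the $Q_j$ preserve Haar measure. They commute with our process, and with the process of independent Brownian layers. We may thus start both from $W_j=I$.

The functions $\prod_{j\in J}\operatorname{tr}W_j$ are orthonormal. Hence
$$\tilde q=\prod_{j=1}^L(1+\theta\operatorname{tr}W_j)\qquad\text{satisfies}\qquad\|\tilde q\|_2^2=(1+\theta^2)^L\to\exp(p^2e^{-\gamma}).$$
For a constant loss, the left side of (11) does not depend on the initial point. So $\langle q_\tau,\tilde q\rangle\ge\|\tilde q\|_2^2$, and (14) gives
$$\|q_\tau-\tilde q\|_2^2\le\operatorname{tr}e^{-\tau\mathcal H}-\|\tilde q\|_2^2\to0.$$

The same argument applies to $L$ independent Brownian motions. They satisfy (11) with equality, and their density has squared norm
$$\Big(\sum_\pi d(\pi)^2e^{-\tau\kappa(\pi)}\Big)^L=(1+\theta^2+o(1/L))^L.$$

Finally, by the central limit theorem, $\log\tilde q$ converges under Haar measure to $\mathcal N(-\sigma^2/2,\sigma^2)$, with $\sigma=pe^{-\gamma/2}$. Since $\tilde q$ is bounded in mean square, $\frac12\|\tilde q-1\|_1\to\operatorname{erf}(\sigma/\sqrt8)$. With Section 4, this proves our second result.

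> **Theorem 2.** Let $p\ge6$ and let $\ell$ be constant. For every $L\ge2$, the spectral gap of (1) is exactly $(p-1)/(2L^2)$. For fixed $\gamma\in\mathbb R$ and $t=L^2(\log L+\gamma)/(p-1)$, and from any initial weights,
> $$\big\|\mu^w_{t/L^2}-\mathrm{Haar}\big\|_{\mathrm{TV}}\ \xrightarrow[L\to\infty]{}\ \operatorname{erf}\Big(\frac{p\,e^{-\gamma/2}}{\sqrt8}\Big).$$
> At these times, the total variation distance between the law of the weights and that of $L$ independent Brownian motions with the same marginals tends to $0$.

**Small widths.** The description of the slowest modes needs some restriction on $p$. For $p=3$, spins $(1,2,1)$ on three consecutive sites give $\lambda=2\cdot2+2\cdot2-6=p-1$, so further modes are as slow as the entries of the weights. We have not determined the exact gap or proved cutoff for $p=3,4,5$, or for a nonconstant loss. Theorem 1 covers these cases up to constants.

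## Conclusion

The equivalence between deep and shallow orthogonal networks survives gradient noise for the end-to-end map, but does not extend to the weights. For every smooth loss and $p\ge3$, they spread over all factorizations in time $\Theta(L^2\log L)$. For a constant loss and $p\ge6$, one shared noise mixes them exactly as fast as $L$ independent noises would.
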